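\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Profit}{\mathrm{Profit}}
\newcommand{\gU}{\gamma_{\mathrm U}}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Dominant-Strategy Gains from Trade in Matching Markets\\ with Exponentially Small Subsidies}
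\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gains from trade (GFT) under dominant strategies and ex-post individual rationality, in matching markets with independent single-dimensional types in $[0,1]$ and downward-closed feasibility constraints.
A mechanism that never loses money cannot guarantee a constant fraction of the first-best GFT.
A mechanism that only has to break even on average can.
We ask how large the losses must be.
The \emph{gross deficit} of a mechanism is the expected positive part of its deficit, so profits at one profile do not offset losses at another.
We prove that, with a gross deficit of at most $\delta$ times the first best, the optimal worst-case fraction for universally truthful mechanisms is $(1+o(1))/\ln(1/\delta)$ as $\delta\to0$.
Equivalently, a small fraction $\beta$ requires a relative gross deficit of $e^{-(1+o(1))/\beta}$, and this much is enough.
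Our mechanism is explicit and is also weakly budget balanced ex ante.
It trades each first-best edge on a sparse random set of price pairs, sampled from a minimum-weight cover of the edge's selection region.
The matching upper bound holds in bilateral trade.
Truthfulness in expectation can improve the leading constant to at most $7/4$.
If the deficit is instead capped at every profile by $\delta\le1$ times the first-best surplus at that profile, the optimal guarantee under truthfulness in expectation is exactly $\delta$.
\end{abstract}

\tableofcontents

\section{Introduction}

An intermediary in a two-sided market chooses which buyers trade with which sellers, and at what prices.
Its performance is measured by the \emph{gains from trade} (GFT), the total value of the buyers served minus the total cost of the sellers used.
The \emph{first best} $\FB$ is the expected GFT under full information.
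By the theorem of Myerson and Satterthwaite~\cite{MS83}, private information generally puts the first best out of reach unless someone subsidizes the market.

Bei, Li, Wu, and Zhou~\cite{BLWZ26} determined what a subsidy buys in matching markets with independent types.
With no subsidy, a Bayesian mechanism obtains half of the first best.
With an expected deficit of $\delta\FB$, the optimal guarantee is an explicit function $\gamma(\delta)$, equal to $\frac12+\Theta(\delta^{2/3})$ for small $\delta$.
Only the \emph{net} deficit matters in their model.
Under Bayesian incentives and interim participation, money can be moved between report profiles, so the traders themselves can insure the intermediary.

Under dominant strategies and ex-post individual rationality, this is no longer possible.
Constant guarantees remain available if the budget only has to balance on average~\cite{BRTW26,BWZ26}.
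But if the mechanism may never lose money, no constant guarantee is possible, even with one buyer and one seller~\cite{BNS26}.
Every constant guarantee therefore relies on losses at some profiles, which an outside party must cover.
The expected size of these losses is the \emph{gross deficit} $\E[(\text{deficit})^+]$.
It is the cost to a sponsor who covers shortfalls but has no claim on profits, and it is the fair price of insuring the intermediary.
This leads to the following question.
\begin{quote}
\emph{What fraction of the first-best GFT can dominant-strategy mechanisms guarantee with a gross deficit of at most $\delta\FB$?}
\end{quote}
Running the Vickrey--Clarke--Groves (VCG) mechanism with probability $\delta$ gives the fraction $\delta$, and we know of no earlier bound of a better order.
We show that the answer for small $\delta$ is exponentially larger, and we find its leading constant for universally truthful mechanisms.

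\subsection{Our results}

We use the market model of~\cite{BLWZ26}.
Types are independent numbers in $[0,1]$, and the feasible matchings form a downward-closed family.
A \emph{universally truthful} mechanism is a lottery over deterministic mechanisms that are dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR).

\begin{theorem}[informal]
Let $0<\delta<1/4$.
Every matching-market instance has a universally truthful mechanism that is ex-ante weakly budget balanced, has gross deficit at most $\delta\FB$, and satisfies
\[
\GFT\ge\frac{1-2\sqrt\delta}{4+\ln(1/\delta)}\,\FB.
\]
Conversely, as $\delta\to0$, there are bilateral instances in which every universally truthful mechanism with gross deficit at most $\delta\FB$ has $\GFT\le(1+o(1))\FB/\ln(1/\delta)$.
\end{theorem}

The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:universal}.
For example, a gross deficit of one millionth of the first best already guarantees $5.6\%$ of the first best.
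The upper bound does not assume ex-ante budget balance, so that requirement costs nothing to leading order.

The logarithm cannot be removed by using randomness more freely.

\begin{theorem}[informal]
For every sufficiently small $\delta>0$, there is a bilateral instance in which every mechanism that is DSIC and IR in expectation over its coins, and has gross deficit at most $\delta\FB$, obtains at most $\frac74\FB/\ln(1/\delta)$.
\end{theorem}

This is Theorem~\ref{thm:expectation}.
It extends the known impossibility for deficit-free mechanisms to small positive deficits, with the optimal order in $\delta$.

\paragraph{Other subsidy regimes.}
Without ex-ante budget balance, a universally truthful mechanism can approach the fraction $1-(1-\sqrt\delta)^2$ for every $\delta\in(0,1]$ (Proposition~\ref{prop:large}).
Hence the worst-case loss is quadratic in $1-\delta$ near $\delta=1$, as it is for net deficits.
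We also show that the exponential gain depends on measuring losses in expectation.
If the deficit at each profile is capped by $\delta$ times the first-best surplus at that profile, running VCG with probability $\delta$ is worst-case optimal (Proposition~\ref{prop:cap}).
Table~\ref{tab} compares the three ways of counting a subsidy.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Quantity bounded & Mechanisms & Optimal guarantee for small $\delta$\\
\midrule
net deficit~\cite{BLWZ26} & Bayesian & $\frac12+\Theta(\delta^{2/3})$\\
gross deficit & universally truthful & $(1+o(1))/\ln(1/\delta)$\\
gross deficit & truthful in expectation & $\Theta(1/\ln(1/\delta))$\\
deficit at each profile & truthful in expectation & $\delta$\\
\bottomrule
\end{tabular}
\caption{Worst-case fraction of the first best with a relative subsidy $\delta$. The last three rows are proved here.}
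\label{tab}
\end{table}

\subsection{Technical overview}

Consider bilateral trade with a grid of posted prices, where trade occurs if some grid price lies between the cost and the value.
Truthfulness requires the buyer to pay the lowest such price and the seller to receive the highest.
The mechanism therefore loses money only when two grid prices fit between the cost and the value.
We want a grid of ``spacing'' $\Lambda$ that keeps a $1/\Lambda$ share of the surplus while its losses fall like $e^{-\Lambda}$.
The difficulty is to find a notion of length that has both properties for all priors.

As in~\cite{BLWZ26}, we fix an edge and all reports other than those of its endpoints.
The pairs of types at which the first best uses the edge form a staircase, which is a union of boxes $\{v\ge b_k,\ c\le s_k\}$.
The construction has two steps.
\begin{itemize}
\item \textbf{A length from a minimum-weight cover.}
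We cover the staircase by boxes and by boundary strips of boxes.
The weight of a piece is its conditional probability within its box.
Any such cover bounds the surplus of the staircase by a weighted sum of box surpluses.
For a cover of minimum total weight, an exchange argument shows that the overlap of two boxes decays exponentially in the weight between them.
Both estimates have leading constant one.
\item \textbf{Sparse sampling.}
We select boxes at equal distances in this length, with a random offset.
Most of the time, the mechanism trades on the odd-numbered selected boxes or on the even-numbered ones.
With small probability, it trades only where two consecutive selected boxes overlap.
This last rule makes enough profit to balance the budget ex ante.
\end{itemize}
The three upper bounds come from one family of power-law instances with an exponent $\kappa$.
We take $\kappa\to0$ for universal truthfulness, $\kappa=5/4$ for truthfulness in expectation, and $\kappa\to\infty$ for profile-wise caps.

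\subsection{Related work}

\paragraph{Bilateral trade.}
Deng, Mao, Sivan, and Wang~\cite{DMSW22} proved the first constant Bayesian guarantee, and Liu, Qin, Ren, and Wang~\cite{LQRW26} showed that the optimal one is $1/2$.
With dominant strategies and exact budget balance, mechanisms are essentially posted prices~\cite{HR87}, which give no constant guarantee~\cite{BD21}.
Babaioff, Nisan, and Shaulker~\cite{BNS26} showed that burning money can help greatly, but that deficit-free DSIC mechanisms still have no constant guarantee; see also~\cite[Section~6.2]{Har26}.

\paragraph{Two-sided and matching markets.}
The generalized offering mechanisms of Br\"ustle, Cai, Wu, and Zhao~\cite{BCWZ17} are DSIC, ex-post IR, and ex-ante weakly budget balanced.
Their mixture obtains a constant fraction of the first best~\cite{BRTW26}, and its exact guarantee is $1/e$~\cite{BWZ26}.
The Bayesian guarantee of $1/2$ holds in matching markets~\cite{BLWZ26,LQW26} and in additive multi-dimensional markets~\cite{BCWWX26}.
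Le, H\"am\"al\"ainen, and Barilla~\cite{LHB26} also study the deficit exposure of dominant-strategy mechanisms.
They require full efficiency and minimize the worst-case deficit under interim participation.

\paragraph{Relation to the closest results.}
The question of a worst-case subsidy frontier, the edge-by-edge assembly, and the idea of contracting a region in rank space come from~\cite{BLWZ26}.
The stable-partner property is from~\cite{BRTW26}, and one-sided rounding is used in~\cite{LQRW26,BLWZ26}.
The nearest precedent for our cover is due to Colini-Baldeschi, Goldberg, de Keijzer, Leonardi, and Turchetta~\cite{CGKLT17}.
Building on McAfee~\cite{McA08}, they bound the bilateral first best using $O(\log(1/r))$ fixed prices, where $r$ is the probability of efficient trade, and then post one of these prices.
Our mechanism uses many prices at once, and its guarantee does not depend on $r$.
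Sampling at equal distances with a random offset is systematic sampling~\cite{Mad49}.
The main new ingredients are the minimum-weight cover and its overlap bound.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:reduction} reduces the design problem to a single edge with finite supports.
Section~\ref{sec:lower} constructs the mechanism, and Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:other} treats large subsidies and profile-wise caps.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and setup}

An instance $\cI$ has a finite set $B$ of buyers, a finite set $S$ of sellers, edges $E\subseteq B\times S$, and a nonempty family $\cF$ of matchings in $E$ that is closed under taking subsets.
Buyer $i$ has a value $v_i\in[0,1]$ and seller $j$ has a cost $c_j\in[0,1]$.
All types are drawn independently from known Borel priors.
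We write $\bt$ for the type profile and $\bt_{-ij}$ for the types other than $v_i$ and $c_j$.

The surplus of a matching $M$ is $\sum_{(i,j)\in M}(v_i-c_j)$.
Let $M^*(\bt)$ be a feasible matching of maximum surplus, with ties broken first toward fewer edges and then by a fixed order.
Every edge of $M^*(\bt)$ then has $v_i>c_j$.
The first best $\FB$ is the expected surplus of $M^*(\bt)$.
The GFT of a mechanism is the expected surplus of the matching it selects under truthful reports.

\subsection{Incentives, rationality, and deficits}

Each agent may report any number in $[0,1]$.
A mechanism selects a matching in $\cF$, charges each buyer a payment $p_i$, and gives each seller a receipt $r_j$.
Utilities are quasilinear.
All rules are measurable and all transfers are integrable.
We consider two classes of mechanisms, and individual rationality is part of both definitions.

\begin{definition}
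A mechanism is \emph{truthful in expectation} if, for each agent, each type, and each profile of the other reports, the truthful report maximizes her utility in expectation over the mechanism's coins, and this expected utility is nonnegative.
It is \emph{universally truthful} if both conditions hold for every realization of the coins.
\end{definition}

\begin{definition}
The \emph{deficit} is the random variable $\Delta=\sum_jr_j-\sum_ip_i$.
The \emph{net deficit} is $\E[\Delta]$ and the \emph{gross deficit} is $\GD=\E[\Delta^+]$, where $\Delta^+=\max\{\Delta,0\}$ and expectations are over types and coins.
A mechanism is \emph{ex-ante weakly budget balanced} if $\E[\Delta]\le0$.
\end{definition}

\subsection{Subsidy frontiers}

For $\delta\ge0$, define
\[
\gU(\delta)=\inf_{\cI:\,\FB>0}\ \sup\Bigl\{\frac{\GFT}{\FB}:\ \text{the mechanism is universally truthful and }\GD\le\delta\FB\Bigr\}.
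\]
Define $\gE(\delta)$ in the same way for mechanisms that are truthful in expectation.

Let $\gamma(\delta)$ be the corresponding quantity for Bayesian incentive-compatible, interim-IR mechanisms with net deficit at most $\delta\FB$.
By~\cite[Theorem~5.2 and Corollary~5.3]{BLWZ26},
\begin{equation}\label{eq:net}
\gamma(\delta)=\inf_{\alpha\ge0}\biggl\{\frac{1+\alpha}{\mathrm B\bigl(\frac1{1+\alpha},\frac1{1+\alpha}\bigr)}+\alpha\delta\biggr\},
\qquad
1-\gamma(\delta)\sim\frac{3}{2\pi^2}(1-\delta)^2\quad\text{as }\delta\uparrow1,
\end{equation}
where $\mathrm B$ is the Beta function.
The definitions give $\gU\le\gE\le\gamma$.
We use~\eqref{eq:net} only in Proposition~\ref{prop:large}.

\section{Reduction to a Single Edge}\label{sec:reduction}

This section adapts the assembly and rounding arguments of~\cite{BLWZ26} so that they track realized transfers.

\subsection{Edge-selection regions}

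Let $v$ and $c$ be independent, with finite supports $V,C\subseteq[0,1]$.
A \emph{region} is a set $D\subseteq V\times C$ on which $v>c$ and which is closed under raising $v$ and lowering $c$ within the supports.
For a subset $A$ of a region, write $W(A)=\E[(v-c)\one_A]$.

A region $R$ has \emph{threshold transfers}.
At $(v,c)\in R$, the payment is $\min\{v':(v',c)\in R\}$ and the receipt is $\max\{c':(v,c')\in R\}$.
Let $\Delta_R$ be the receipt minus the payment on $R$, and zero outside $R$.
A \emph{local rule} assigns to every pair of finite-support marginals and every region $D$ a random region $R\subseteq D$, drawn independently of $(v,c)$.

For an instance with finite supports and an edge $e=(i,j)$, let $D_e(\bt_{-ij})$ be the set of supported pairs $(v_i,c_j)$ with $e\in M^*(\bt)$.
Then $\FB=\sum_e\E[W(D_e)]$, where the expectation is over $\bt_{-ij}$.

\begin{lemma}[Stable partners~\cite{BRTW26,BLWZ26}]\label{lem:stable}
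Each $D_e(\bt_{-ij})$ is a region.
If all reports but one are fixed, the remaining agent has the same partner in $M^*$ at all reports at which she is matched.
\end{lemma}

\begin{proof}
Suppose that $M^*(\bt)$ matches buyer $i$.
Raising $v_i$ adds the same amount to every matching that serves $i$ and nothing to the others.
The tie-breaking order does not depend on the reports, so $M^*$ is unchanged.
The same holds when the cost of a matched seller is lowered.
Both claims follow.
\end{proof}

\begin{lemma}[Assembly]\label{lem:assembly}
Fix a local rule and an instance with finite supports, and let $R_e$ be the random region assigned to $D_e$.
There is a universally truthful mechanism with
\[
\GFT=\sum_e\E[W(R_e)],\qquad
\E[\Delta]=\sum_e\E[\Delta_{R_e}],\qquad
\GD\le\sum_e\E[\Delta_{R_e}^+].
\]
\end{lemma}

\begin{proof}
Draw all the regions $R_e(\bt_{-ij})$ in advance.
Round each reported value down to the nearest point of its support, and round each reported cost up.
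If some report cannot be rounded, make no trades and no transfers.
Otherwise, at the rounded profile $\bt$, trade on $e=(i,j)$ exactly when $(v_i,c_j)\in R_e(\bt_{-ij})$, using the threshold transfers of that region.
Unmatched agents have no transfers.
The traded edges form a subset of $M^*(\bt)$, so the outcome is feasible.

Fix the coins and all reports except that of buyer $i$.
By Lemma~\ref{lem:stable}, she can trade on at most one edge, and the region of that edge does not depend on her report.
So either she never trades, or she faces a fixed price in her support and trades exactly when her rounded report is at least that price.
The latter holds exactly when her unrounded report is at least the price.
Truthful reporting is thus optimal and gives nonnegative utility.
The argument for sellers is symmetric.

The formulas follow by conditioning on $\bt_{-ij}$, using independence and $(\sum_ea_e)^+\le\sum_ea_e^+$.
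\end{proof}

\subsection{Reduction to finite-support priors}

Given an instance $\cI$, let $\cI_n$ be the instance obtained by rounding values down and costs up to multiples of $2^{-n}$.

\begin{lemma}[Rounding]\label{lem:round}
We have $\FB(\cI)-2^{1-n}|B|\le\FB(\cI_n)\le\FB(\cI)$.
If the mechanism of Lemma~\ref{lem:assembly} for $\cI_n$ is run on $\cI$, its deficit has the same distribution as in $\cI_n$, and its GFT is at least as large.
\end{lemma}

\begin{proof}
Rounding lowers the surplus of each edge by an amount in $[0,2^{1-n}]$, which gives the first claim.
Almost surely, each type rounded to the grid lies in the support of its rounded prior.
It then equals the type to which the mechanism rounds the report.
The matching and the transfers are therefore those of $\cI_n$, and the true surplus of each trade is at least its rounded surplus.
\end{proof}

\section{An Exponentially Small Gross Deficit Suffices}\label{sec:lower}

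Fix $\eps\in(0,1/2)$, two finite-support marginals, and a nonempty region $D$.
We construct a local rule whose gross deficit is at most $\eps^2W(D)$.

\subsection{A minimum-weight cover}

The region $D$ is the union of its maximal boxes
\[
Q_k=\{(v,c)\in V\times C:v\ge b_k,\ c\le s_k\},\qquad k=1,\dots,N,
\]
where $(b_k,s_k)\in D$, $b_1<\dots<b_N$, and $s_1<\dots<s_N$.
In particular, $s_k<b_k$.
Put
\[
x_k=\Pr[v\ge b_k],\qquad y_k=\Pr[c\le s_k],
\]
with $x_{N+1}=y_0=0$ and $Q_0=Q_{N+1}=\varnothing$.
For $k\le l$ we have $\Pr[Q_k\cap Q_l]=x_ly_k$.
The indices of the boxes that contain a given pair form an interval.

A \emph{labeling} gives each index $k\in\{1,\dots,N\}$ one of three labels.
The label determines a piece of $Q_k$ and a weight $\mu_k\in(0,1]$, which is the conditional probability of the piece given $Q_k$.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Label & Piece & Weight $\mu_k$\\
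\midrule
\textsf{whole} & $Q_k$ & $1$\\
\textsf{seller} & $Q_k\setminus Q_{k-1}$ (the highest costs in $Q_k$) & $1-y_{k-1}/y_k$\\
\textsf{buyer} & $Q_k\setminus Q_{k+1}$ (the lowest values in $Q_k$) & $1-x_{k+1}/x_k$\\
\bottomrule
\end{tabular}
\end{center}
A labeling is \emph{valid} if no label \textsf{buyer} is immediately followed by the label \textsf{seller}.
From now on, fix a valid labeling that minimizes $\sum_k\mu_k$.

\begin{lemma}[Covering]\label{lem:cover}
$W(D)\le\sum_k\mu_kW(Q_k)$.
\end{lemma}

\begin{proof}
We first show that the pieces cover $D$.
Suppose that a pair lies in exactly the boxes $Q_k,\dots,Q_l$ but in no piece.
Then none of $k,\dots,l$ is labeled \textsf{whole}, $k$ is not labeled \textsf{seller}, and $l$ is not labeled \textsf{buyer}.
So this run of labels starts with \textsf{buyer} and ends with \textsf{seller}, which contradicts validity.

The piece of $Q_k$ is the whole box, or is obtained by keeping only its highest costs or only its lowest values.
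Since $v$ and $c$ are independent, the conditional mean of $v-c$ on the piece is at most its conditional mean on $Q_k$.
The piece therefore has surplus at most $\mu_kW(Q_k)$.
Summing over $k$ proves the lemma, because $v>c$ on $D$.
\end{proof}

\begin{lemma}[Exponential decay of overlaps]\label{lem:decay}
For all $1\le k\le r<l\le N$,
\[
x_ly_k\le\exp\bigl(2-(\mu_k+\dots+\mu_l)\bigr)\,x_{r+1}y_r.
\]
\end{lemma}

\begin{proof}
Relabel $k$ and $l$ as \textsf{whole}, the indices $k+1,\dots,r$ as \textsf{seller}, and the indices $r+1,\dots,l-1$ as \textsf{buyer}.
Keep all other labels.
The result is valid.
By minimality and the inequality $1-a\le\ln(1/a)$,
\[
\mu_k+\dots+\mu_l
\le2+\sum_{g=k+1}^{r}\Bigl(1-\frac{y_{g-1}}{y_g}\Bigr)+\sum_{g=r+1}^{l-1}\Bigl(1-\frac{x_{g+1}}{x_g}\Bigr)
\le2+\ln\frac{y_r}{y_k}+\ln\frac{x_{r+1}}{x_l}.\qedhere
\]
\end{proof}

\subsection{The sparse local rule}

Set $\lambda=2+\ln(1/\eps)$.
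Place half-open intervals of lengths $\mu_1,\dots,\mu_N$ consecutively on the real line.
Draw an offset $U$ uniformly from $[0,\lambda)$, and \emph{select} index $k$ if its interval meets $U+\lambda\mathbb Z$.
Since $\mu_k\le1<\lambda$, this happens with probability $\mu_k/\lambda$.

Let $k_1<\dots<k_n$ be the selected indices, where $n$ may be zero.
Write
\[
A_u=Q_{k_u},\qquad X_u=x_{k_u},\qquad Y_u=y_{k_u},
\]
with $X_u=0$ for $u>n$ and $Y_u=0$ for $u<1$.
Any two selected indices $k<l$ satisfy $\mu_k+\dots+\mu_l\ge\lambda$.
Lemma~\ref{lem:decay} thus gives
\begin{equation}\label{eq:separated}
X_{u+1}Y_u\le\eps\,x_{r+1}y_r\qquad\text{whenever }k_u\le r<k_{u+1}.
\end{equation}
Taking $r=k_u$ and $r=k_{u+1}-1$ in~\eqref{eq:separated} yields
\begin{equation}\label{eq:geometric}
X_{u+1}\le\eps X_u,\qquad Y_{u-1}\le\eps Y_u\qquad(1\le u\le n).
\end{equation}

Define three regions contained in $D$:
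\[
R_{\rm odd}=\bigcup_{u\text{ odd}}A_u,\qquad
R_{\rm even}=\bigcup_{u\text{ even}}A_u,\qquad
R_{\rm two}=\bigcup_{u<n}(A_u\cap A_{u+1}).
\]
Let $\eta=\eps/(1-\eps)\in(0,1)$.
The \emph{sparse local rule} outputs $R=R_{\rm two}$ with probability $\eta$, and each of $R_{\rm odd}$ and $R_{\rm even}$ with probability $(1-\eta)/2$.

\subsection{Edge-level bounds}

We analyze the rule one price level at a time.
For $z\in(0,1)$ outside the finite set $V\cup C$, let $\Gamma_z=\{c<z<v\}$.
For a region $R$, let $\Loss_z(R)$ be the set of pairs in $R$ at which $\text{payment}<z<\text{receipt}$.
Let $\Profit_z(R)$ be the set of pairs in $R$ at which $\text{receipt}<z<\text{payment}$.
For every $A\subseteq D$ and every region $R$, Fubini's theorem gives
\begin{equation}\label{eq:levels}
\begin{gathered}
W(A)=\int_0^1\Pr[A\cap\Gamma_z]\dd z,\qquad
\E[\Delta_R^+]=\int_0^1\Pr[\Loss_z(R)]\dd z,\\
\E[\Delta_R]=\int_0^1\bigl(\Pr[\Loss_z(R)]-\Pr[\Profit_z(R)]\bigr)\dd z.
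\end{gathered}
\end{equation}

The next two proofs share the following notation.
Fix the offset $U$ and the level $z$.
Let $r$ be the number of indices $k$ with $b_k<z$.
Thus $s_k<b_k<z$ for $k\le r$, and $b_k>z$ for $k>r$.
Let $m$ be the number of selected indices that are at most $r$, and put $P=X_{m+1}Y_m$.
If $1\le m<n$, then $k_m\le r<k_{m+1}$ and $Q_r\cap Q_{r+1}\subseteq D\cap\Gamma_z$.
In that case,~\eqref{eq:separated} gives
\begin{equation}\label{eq:P}
P\le\eps\,x_{r+1}y_r\le\eps\Pr[D\cap\Gamma_z].
\end{equation}

\begin{lemma}[Deficit]\label{lem:deficit}
The sparse local rule satisfies $\E[\Delta_R^+]\le\eps^2W(D)$ and $\E[\Delta_R]\le0$.
\end{lemma}

\begin{proof}
In all three regions, payments have the form $b_{k_u}$ and receipts have the form $s_{k_u}$.
A payment $b_{k_u}<z$ requires $u\le m$, and a receipt $s_{k_u}>z$ requires $u>m$.
Hence all three loss sets are empty unless $1\le m<n$, which we now assume.

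Consider $R_{\rm odd}$ or $R_{\rm even}$.
The payment is $b_{k_u}$ for the smallest $u$ of the given parity with $c\le s_{k_u}$.
The receipt is $s_{k_w}$ for the largest $w$ of that parity with $v\ge b_{k_w}$.
A loss at level $z$ requires $u\le m<w$.
One of $m$ and $m+1$ has the wrong parity.
By~\eqref{eq:geometric}, the loss probability is therefore at most
\[
\max\{X_{m+1}Y_{m-1},\ X_{m+2}Y_m\}\le\eps P.
\]

Next consider $R_{\rm two}$, whose boxes are $\{v\ge b_{k_{u+1}},\ c\le s_{k_u}\}$.
The payment is $b_{k_{u+1}}$ for the smallest $u$ with $c\le s_{k_u}$.
The receipt is $s_{k_w}$ for the largest $w<n$ with $v\ge b_{k_{w+1}}$.
A loss at level $z$ requires $u\le m-1$ and $w\ge m+1$, while $u=w=m$ gives a profit at level $z$.
Hence
\begin{align*}
\Pr[\Loss_z(R_{\rm two})]&\le X_{m+2}Y_{m-1}\le\eps^2P,\\
\Pr[\Profit_z(R_{\rm two})]&\ge(X_{m+1}-X_{m+2})(Y_m-Y_{m-1})\ge(1-\eps)^2P.
\end{align*}

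Now average over the three regions.
The loss probability is at most $\eps P$, which is at most $\eps^2\Pr[D\cap\Gamma_z]$ by~\eqref{eq:P}.
The loss probability minus the profit probability is at most
\[
\bigl((1-\eta)\eps-\eta(1-2\eps)\bigr)P=0.
\]
Integrating over $z$ and averaging over $U$ proves both claims.
\end{proof}

\begin{lemma}[Surplus]\label{lem:surplus}
The sparse local rule satisfies
\[
\E[W(R)]\ge\frac{(1-\eta)(1-\eps/2-\eps^2)}{2\lambda}\,W(D).
\]
\end{lemma}

\begin{proof}
The selected boxes that contain a given pair are consecutive, so
\begin{equation}\label{eq:count}
\one_{R_{\rm odd}}+\one_{R_{\rm even}}=\sum_{u=1}^n\one_{A_u}-\sum_{u=1}^{n-2}\one_{A_u\cap A_{u+2}}.
\end{equation}
Put $a_u=\Pr[A_u\cap\Gamma_z]$ and $o_u=\Pr[A_u\cap A_{u+2}\cap\Gamma_z]$.
We bound $o_u$ for $1\le u\le n-2$ in three cases.
\begin{itemize}
\item If $u+2\le m$, then $o_u=\Pr[v>z]\,Y_u$ and $a_{u+2}=\Pr[v>z]\,Y_{u+2}$.
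By~\eqref{eq:geometric}, $o_u\le\eps^2a_{u+2}$.
\item If $u>m$, let $y=\Pr[c\le s_{k_u},\,c<z]$.
Then $o_u=X_{u+2}\,y$ and $a_u=X_u\,y$, so $o_u\le\eps^2a_u$.
\item If $u\in\{m-1,m\}$, then $1\le m<n$.
By~\eqref{eq:geometric} and~\eqref{eq:P},
\[
o_u=X_{u+2}Y_u\le\eps P\le\eps^2x_{r+1}y_r.
\]
Since $s_r<z<b_{r+1}$ and $k_u\le r<k_{u+2}$, we also have $a_u\ge x_{r+1}Y_u$ and $a_{u+2}\ge X_{u+2}\,y_r$.
Thus $o_u^2\le\eps^2a_ua_{u+2}$, which gives $o_u\le\frac\eps2(a_u+a_{u+2})$.
\end{itemize}
Each $a_u$ appears in at most one bound from the first two cases, and in at most one bound from the third.
Hence $\sum_uo_u\le(\eps^2+\eps/2)\sum_ua_u$.
By~\eqref{eq:count} and~\eqref{eq:levels},
\[
W(R_{\rm odd})+W(R_{\rm even})\ge(1-\eps/2-\eps^2)\sum_uW(A_u).
\]
The expectation of the last sum over $U$ is $\sum_k\mu_kW(Q_k)/\lambda$, which is at least $W(D)/\lambda$ by Lemma~\ref{lem:cover}.
Multiplying by $(1-\eta)/2$ and using $W(R_{\rm two})\ge0$ finishes the proof.
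\end{proof}

\subsection{From edge-level bounds to the market}

\begin{theorem}[Efficiency with a small gross deficit]\label{thm:lower}
Let $0<\delta<1/4$.
Every instance has a universally truthful mechanism with
\[
\E[\Delta]\le0,\qquad\GD\le\delta\FB,\qquad
\GFT\ge\frac{1-2\sqrt\delta}{4+\ln(1/\delta)}\,\FB.
\]
\end{theorem}

\begin{proof}
If $\FB=0$, make no trades.
Otherwise take $\eps=\sqrt\delta$, so that $2\lambda=4+\ln(1/\delta)$.
Apply Lemma~\ref{lem:assembly} to the rounded instance $\cI_n$ with the sparse local rule, assigning the empty region to an empty $D$.
Run the resulting mechanism on $\cI$.
By Lemmas~\ref{lem:round}, \ref{lem:deficit}, and~\ref{lem:surplus}, it has $\E[\Delta]\le0$, $\GD\le\delta\FB(\cI_n)\le\delta\FB(\cI)$, and
\[
\GFT\ge\frac{1-\eps/2-\eps^2}{1-\eps}\cdot\frac{1-2\eps}{4+\ln(1/\delta)}\,\FB(\cI_n).
\]
The first factor exceeds one because $\eps<1/2$.
Since $\FB(\cI_n)\to\FB(\cI)$, every sufficiently large $n$ gives the claim.
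\end{proof}

\paragraph{Remark.}
The proof bounds the sum of the losses on individual trades, so the theorem holds even if profits on one trade cannot be used for another.
The mechanism also needs no parameter tuned to the whole market.
For finite supports, it computes $M^*(\bt)$ and then the region $D_e$ for each edge of $M^*(\bt)$, using at most $|V||C|$ further evaluations of $M^*$ per edge.
A minimum-weight labeling is found by a dynamic program with three states per index.

\section{Tight Bilateral Instances}\label{sec:upper}

For $\kappa>0$ and $h\in(0,1)$, let $\cI(\kappa,h)$ be the bilateral instance with
\[
\Pr[c\le z]=z^\kappa\quad(0\le z\le1),\qquad
\Pr[v\ge z]=(h/z)^{\kappa+1}\quad(h\le z\le1).
\]
The buyer's prior $F$ has density $(\kappa+1)h^{\kappa+1}v^{-\kappa-2}$ on $[h,1)$ and an atom of mass $h^{\kappa+1}$ at $1$.
Since $\E_c[(v-c)^+]=v^{\kappa+1}/(\kappa+1)$,
\begin{equation}\label{eq:FB}
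\FB=\frac{\E[v^{\kappa+1}]}{\kappa+1}=h^{\kappa+1}L,\qquad\text{where }L=\ln\frac1h+\frac1{\kappa+1}.
\end{equation}
We use the standard consequences of truthfulness~\cite{Mye81}.
The probability of trade is nondecreasing in $v$ and nonincreasing in $c$, and utilities satisfy the envelope formula.

\subsection{Universally truthful mechanisms}

A deterministic mechanism either is not much better than one posted price, or has a noticeable gross deficit.

\begin{lemma}\label{lem:dichotomy}
Let $\tau\in(0,1)$.
In $\cI(\kappa,h)$, every deterministic DSIC and ex-post IR mechanism satisfies at least one of
\[
\text{\textup{(a)}}\quad\frac{\GD}{\FB}\ge\frac{\tau^{\kappa+1}h^\kappa}{2L},
\qquad\qquad
\text{\textup{(b)}}\quad\frac{\GFT}{\FB}\le\frac{2^\kappa(\kappa+1)}{\kappa L}+(\kappa+1)\tau^\kappa.
\]
\end{lemma}

\begin{proof}
Let $T$ be the set of pairs with $v\in[h,1]$ and $\tau v\le c\le v$ at which the mechanism trades.

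Suppose first that $T$ contains pairs $(v_1,c_1)$ and $(v_2,c_2)$ with $c_2\ge2v_1$.
Take any $v\ge v_2$ and $c\le c_1$.
By monotonicity, trade occurs at $(v_1,c)$, at $(v,c_2)$, and at $(v,c)$.
By IR, the buyer pays at most $v_1$ at $(v_1,c)$.
By DSIC, she pays at most $v_1$ at $(v,c)$ as well.
Likewise, the seller receives at least $c_2$ at $(v,c)$.
The deficit there is at least $c_2/2\ge\tau v_2/2$.
Since $c_1\ge\tau h$ and $v_2\le1$,
\[
\GD\ge\frac{\tau v_2}{2}\Bigl(\frac h{v_2}\Bigr)^{\kappa+1}(\tau h)^\kappa\ge\frac12\tau^{\kappa+1}h^{2\kappa+1}.
\]
By~\eqref{eq:FB}, this is (a).

Now suppose that there are no such pairs.
If $T$ is nonempty, let $p\in[h,1]$ be the infimum of the values in $T$.
Then $T\subseteq\{v\ge p,\ c\le2p\}$, so the trades in $T$ contribute at most
\[
\E[v\one\{v\ge p\}]\,(2p)^\kappa
\le\frac{\kappa+1}{\kappa}h^{\kappa+1}p^{-\kappa}(2p)^\kappa
=\frac{2^\kappa(\kappa+1)}{\kappa L}\,\FB.
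\]
Trades with $c<\tau v$ contribute at most $\E[v(\tau v)^\kappa]=(\kappa+1)\tau^\kappa\FB$.
Trades with $c>v$ have negative surplus.
This proves (b).
\end{proof}

\begin{theorem}[The frontier for small $\delta$]\label{thm:universal}
As $\delta\downarrow0$,
\[
\gU(\delta)=\frac{1+o(1)}{\ln(1/\delta)}.
\]
The same holds if only bilateral instances are considered, or if ex-ante weak budget balance is also required.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound in all three versions.
For the upper bound, fix $\kappa\in(0,1)$ and set
\[
\Lambda=\ln(1/\delta),\qquad h=\delta^{(1-\kappa)/\kappa},\qquad\tau=\Lambda^{-2/\kappa}.
\]
Consider a universally truthful mechanism for $\cI(\kappa,h)$ with $\GD\le\delta\FB$.
By Markov's inequality, its coins select a deterministic mechanism satisfying (a) with probability at most
\[
\frac{2\delta L}{\tau^{\kappa+1}h^\kappa}=2\delta^\kappa L\Lambda^{2(\kappa+1)/\kappa}=o(1/\Lambda).
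\]
Each such mechanism has GFT at most $\FB$, and all the others satisfy (b).
Since $\kappa L\ge(1-\kappa)\Lambda$ and $\tau^\kappa=\Lambda^{-2}$,
\[
\limsup_{\delta\downarrow0}\ \gU(\delta)\ln(1/\delta)\le\frac{2^\kappa(\kappa+1)}{1-\kappa}.
\]
The right-hand side tends to one as $\kappa\downarrow0$.
\end{proof}

Since $\gU$ is nondecreasing, it follows that $\inf\{\delta:\gU(\delta)\ge\beta\}=e^{-(1+o(1))/\beta}$ as $\beta\downarrow0$.

\subsection{Mechanisms that are truthful in expectation}

Such a mechanism can average its transfers over its coins, so Lemma~\ref{lem:dichotomy} does not apply.
We instead compare payments and receipts under an equal-revenue measure.
Let $\nu$ have density $v^{-2}$ on $[h,1)$ and an atom of mass one at $1$.
Then $\nu([z,1])=1/z$ for $z\in[h,1]$.
Comparing densities and atoms gives
\begin{equation}\label{eq:nu}
v^\kappa\dd F(v)\le(\kappa+1)h^{\kappa+1}\dd\nu(v),\qquad h^{\kappa+1}\dd\nu(v)\le\dd F(v).
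\end{equation}
Write $\bar\Delta(v,c)$ for the deficit at $(v,c)$ in expectation over the coins.

\begin{lemma}\label{lem:revenue}
Let $\kappa>1$ and $K_\kappa=(\kappa+1)(1-\kappa^{-2})^{\kappa-1}$.
In $\cI(\kappa,h)$, every mechanism that is truthful in expectation satisfies, for every $c_0\in[0,1]$,
\[
\frac{\GFT}{\FB}\le\frac{K_\kappa}{\kappa L}\Bigl(1+\frac{c_0}h+\int\bar\Delta(v,c_0)^+\dd\nu(v)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $q(v,c)$ be the probability of trade, and put $H(v)=\int_0^1q(v,c)\dd c$.
Fix $v\in[h,1]$.
Trading with exactly the costs below $z$ yields the expected surplus
\[
\int_0^z(v-c)\kappa c^{\kappa-1}\dd c=z\,v^\kappa\Bigl(a^{\kappa-1}-\frac{\kappa}{\kappa+1}a^\kappa\Bigr),\qquad a=z/v.
\]
Over $a\ge0$, the bracket is maximized at $a=1-\kappa^{-2}$, where it equals $K_\kappa/(\kappa(\kappa+1))$.
The nonincreasing function $q(v,\cdot)$ is almost everywhere a mixture of such threshold rules, with mean threshold $H(v)$.
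Integrating over $v$ and using~\eqref{eq:nu},
\begin{equation}\label{eq:GH}
\GFT\le\frac{K_\kappa}{\kappa}h^{\kappa+1}\int H\dd\nu.
\end{equation}

Now fix the seller's report $c_0$.
Let $\bar p(v)$ and $\bar r(v)$ be the expected payment and receipt at $(v,c_0)$.
The envelope formula and IR give
\[
\bar p(v)\le v\,q(v,c_0)-\int_h^vq(z,c_0)\dd z,\qquad
\bar r(v)\ge\int_{c_0}^1q(v,c)\dd c\ge H(v)-c_0.
\]
By Fubini's theorem, the $\nu$-integral of the upper bound on $\bar p$ is
\[
q(1,c_0)+\int_h^1\frac{q(v,c_0)}{v}\dd v-\int_h^1\frac{q(z,c_0)}{z}\dd z\le1.
\]
Since $H(v)\le c_0+\bar p(v)+\bar\Delta(v,c_0)^+$ and $\nu$ has total mass $1/h$,
\[
\int H\dd\nu\le\frac{c_0}h+1+\int\bar\Delta(v,c_0)^+\dd\nu(v).
\]
Combining this with~\eqref{eq:GH} and~\eqref{eq:FB} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:expectation}
For all sufficiently small $\delta>0$,
\[
\frac{1-2\sqrt\delta}{4+\ln(1/\delta)}\le\gE(\delta)\le\frac{7}{4\ln(1/\delta)}.
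\]
The upper bound holds already in bilateral trade.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}.
For the upper bound, take $\kappa=5/4$, for which $K_\kappa=\frac94\sqrt{3/5}<\frac74$.
Put $\Lambda=\ln(1/\delta)$, $\zeta=(\delta\Lambda^2)^{1/\kappa}$, and $h=\zeta\Lambda$.
For small $\delta$ we have $h<1$ and $\kappa L=(1-o(1))\Lambda$.

Suppose that $\GD\le\delta\FB$ in $\cI(\kappa,h)$.
Jensen's inequality gives $\E[\bar\Delta^+]\le\GD$.
Since $\Pr[c\le\zeta]=\zeta^\kappa$, some $c_0\le\zeta$ satisfies $\int\bar\Delta(v,c_0)^+\dd F(v)\le\delta\FB/\zeta^\kappa$.
By~\eqref{eq:nu} and~\eqref{eq:FB},
\[
\int\bar\Delta(v,c_0)^+\dd\nu(v)\le\frac{\delta L}{\zeta^\kappa}=\frac{L}{\Lambda^2}.
\]
Also $c_0/h\le1/\Lambda$.
Lemma~\ref{lem:revenue} now gives $\GFT/\FB\le(K_\kappa+o(1))/\Lambda$.
\end{proof}

\section{Other Subsidy Regimes}\label{sec:other}

\subsection{Large gross deficits}

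For larger $\delta$, contracting the selection region gives a better bound than sampling from it.
We use a one-sided variant of the rank contraction of~\cite{BLWZ26}, with a scale distribution chosen for the gross deficit.

\begin{proposition}\label{prop:large}
For every $\delta\in(0,1]$, we have $\gU(\delta)\ge1-(1-\sqrt\delta)^2$.
Consequently, both $1-\gU(\delta)$ and $1-\gE(\delta)$ are $\Theta((1-\delta)^2)$ as $\delta\uparrow1$.
\end{proposition}

\begin{proof}
Fix $\alpha\ge0$ and a region $D$.
We first construct a local rule with
\begin{equation}\label{eq:lagrange}
\E[W(R)]-\alpha\E[\Delta_R^+]\ge\frac{W(D)}{1+\alpha}.
\end{equation}
Draw $\xi$ uniformly from $(0,1)$, and give each $v'\in V$ the rank $\rho(v')=\Pr[v>v']+\xi\Pr[v=v']$.
Then $\rho(v)$ is uniform on $(0,1)$.
Let $\ell(c)=\Pr_v[(v,c)\in D]$, so that $D=\{\rho(v)\le\ell(c)\}$.
Independently draw $Z\ge0$ with density $(1+\alpha t)e^{-t}/(1+\alpha)$.
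Set $\theta=1/(1+\alpha Z)$ and output the region
\[
R=\{(v,c):\rho(v)\le\theta\ell(c)\}\subseteq D.
\]

Fix a level $z\notin V\cup C$ and let $x=\Pr[v>z]$.
Values above $z$ have rank below $x$, and values below $z$ have rank above $x$.
Define
\[
\Phi(a)=\E\bigl[\min\{a,\ell(c)\}\,\one\{c<z\}\bigr].
\]
This function is bounded and Lipschitz, with right derivative $\Phi'(a)=\Pr[c<z,\ \ell(c)>a]$.
We have $\Pr[D\cap\Gamma_z]=\Phi(x)$ and $\Pr[R\cap\Gamma_z\mid\theta]=\theta\Phi(x/\theta)$.

A payment below $z$ implies that $c<z$ and $\theta\ell(c)>x$.
A receipt above $z$ implies that $\rho(v)\le\theta\ell(c')$ for some $c'>z$.
Here $\ell(c')\le x$, because values exceed costs on $D$.
Hence $\Pr[\Loss_z(R)\mid\theta]\le\theta x\,\Phi'(x/\theta)$.
Averaging over $Z$ cancels $\theta$ against the factor $1+\alpha t$ in the density, so
\begin{align*}
\Pr[R\cap\Gamma_z]-\alpha\Pr[\Loss_z(R)]
&\ge\frac1{1+\alpha}\int_0^\infty e^{-t}\bigl(\Phi(x+\alpha xt)-\alpha x\,\Phi'(x+\alpha xt)\bigr)\dd t\\
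&=\frac{\Phi(x)}{1+\alpha}.
\end{align*}
The equality holds because the integrand is the derivative of $-e^{-t}\Phi(x+\alpha xt)$.
Integrating over $z$ proves~\eqref{eq:lagrange}.

Now take a finite-support instance with $\FB>0$.
Let $\sigma(s)$ be the supremum of the GFT over universally truthful mechanisms with $\GD\le s$.
Mixing mechanisms shows that $\sigma$ is concave.
It is also nondecreasing, so it has a supergradient $\alpha\ge0$ at $s=\delta\FB>0$.
Apply Lemma~\ref{lem:assembly} with the local rule for this $\alpha$.
The resulting mechanism satisfies $\GFT\le\sigma(\GD)\le\sigma(s)+\alpha(\GD-s)$.
Together with~\eqref{eq:lagrange}, this gives
\[
\frac{\sigma(s)}{\FB}\ge\frac1{1+\alpha}+(1+\alpha)\delta-\delta\ge1-(1-\sqrt\delta)^2,
\]
where the last step is the AM--GM inequality.
Lemma~\ref{lem:round} extends the bound to Borel priors.
The final claim follows from $\gU\le\gE\le\gamma$ and~\eqref{eq:net}.
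\end{proof}

\subsection{Profile-wise caps}

Say that a mechanism has a \emph{$\delta$-cap} if, at every report profile $\bt$, its deficit in expectation over the coins is at most $\delta$ times the surplus of $M^*(\bt)$.

\begin{proposition}\label{prop:cap}
Let $\delta\in[0,1]$.
Among mechanisms that are truthful in expectation and have a $\delta$-cap, the optimal worst-case fraction of the first best is exactly $\delta$.
\end{proposition}

\begin{proof}
As observed in~\cite[Section~5.1]{BLWZ26}, the VCG deficit never exceeds the surplus of $M^*(\bt)$.
Indeed, by downward closedness, an agent's marginal contribution is at most the surplus of her edge.
So the agents' utilities sum to at most twice the surplus.
Running VCG with probability $\delta$ therefore has a $\delta$-cap and obtains $\delta\FB$.

Conversely, a $\delta$-cap in $\cI(\kappa,h)$ gives $\bar\Delta(v,0)^+\le\delta v$.
For $\kappa>1$, apply Lemma~\ref{lem:revenue} with $c_0=0$.
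Since $K_\kappa\le\kappa+1$ and $\int v\dd\nu=1+\ln(1/h)$,
\[
\frac{\GFT}{\FB}\le\frac{\kappa+1}{\kappa}\cdot\frac{1+\delta\bigl(1+\ln(1/h)\bigr)}{\ln(1/h)}.
\]
Let $h\downarrow0$ and then $\kappa\to\infty$.
\end{proof}

\section{Conclusion}

In downward-closed matching markets with independent types, universally truthful mechanisms with gross deficit $\delta\FB$ can guarantee a $(1+o(1))/\ln(1/\delta)$ fraction of the first best as $\delta\to0$, and no more.
A small constant guarantee thus requires losses, but only exponentially small ones, and they can be repaid on average.

Two questions are left open.
First, we do not determine the leading constant for mechanisms that are truthful in expectation.
Our bounds place it between $1$ and $7/4$.
Second, we find the order of the gross frontier at both ends of $[0,1]$, but not its exact value at intermediate $\delta$.
It would be interesting to know whether it has a formula comparable to~\eqref{eq:net}.

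\section*{AI Disclosure}
The results and text of this paper were produced by an AI system.

\end{document}
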